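\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand\D{\,\textup{d}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\err{\mathcal{E}}
\newcommand\Q{\mathrm{Q}}
\newcommand\U{\mathrm{U}}
\newcommand\bj{\bm{j}}
\newcommand\sg[1]{\|#1\|_{\mathrm{sg}}}

\begin{document}
\title{Particle annihilation of arbitrary order\\ with sharp error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Particle annihilation deletes equally many positive and negative particles from an empirical signed measure with $n$ atoms of mass $\pm1/N$. For their algorithm SPADE, Shao and Xiong stated an error bound of order $N^{-1/2}$ times the Hardy--Krause variation of the test function. We show that deletion alone, without moving or reweighting a particle, reaches every order of accuracy. A single rule has error $O(N^{-1}n^{1-r}(\log n)^{r(d-1)+1/2})$ for all $r\ge1$ at once, on test functions whose mixed derivatives of order $r$ are bounded in $L^1$. For arbitrary positions and independent signs with unknown biases, it removes the overlap of the two species up to an arbitrarily small fraction of the particles. The number removed is asymptotically optimal. For $d\ge2$ so is the error, including the power of the logarithm. We also give the sharp rate for derivatives in $L^p$, stochastic bounds without bias, and a polynomial-time algorithm of order $1+(r-1)/d$.
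\end{abstract}

\tableofcontents

\section{Introduction}

Let $\mathcal X=(x_1,\dots,x_P)$ and $\mathcal Y=(y_1,\dots,y_M)$ be positive and negative particles in $\Q=[0,1]^d$, and put $n=P+M$. With a normalizing constant $N>0$, usually $n$ or $P-M$, they define
\[
\mu=\frac1N\Big(\sum_{i=1}^P\delta_{x_i}-\sum_{i=1}^M\delta_{y_i}\Big).
\]
Particle annihilation (PA) deletes $N_A$ particles of each kind and leaves a measure $\nu$ with the same normalization. One wants $N_A$ to be large and the error function
\[
\err(f)=\int f\,(\textup{d}\mu-\textup{d}\nu)
\]
to be small.

The problem comes from Monte Carlo methods with negative weights in kinetic theory and quantum mechanics \cite{YC,BTA}. In these methods the two species grow while nearly cancelling, which is a form of the sign problem \cite{TW}. Shao and Xiong \cite{SX} proposed SPADE, which divides $\Q$ into boxes where both species have small star discrepancy and then cancels matched pairs in each box. It has since been used in Wigner simulations \cite{XS,HSZ}. Their main theorem states that
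\begin{equation}\label{eq:spade}
|\err(f)|\le H_0\,N^{-1/2}\,V^{HK}(f),
\end{equation}
where $H_0\le2$ and $V^{HK}$ is the Hardy--Krause variation. It gives no lower bound on $N_A$ and gains nothing from further smoothness. It also needs a correction for $d\ge2$, as explained in Section~\ref{sec:result}.

The closest later work concerns the thinning of two samples from one common law. The points retained there are the particles annihilated here. In our notation, Smirnov and Vershynin \cite{SV} annihilate all but a small fraction of the particles with error $O(N^{-1}(\log n)^{2d})V^{HK}(f)$. Lei \cite{Lei} lowered the exponent to $d+\frac12$, and proved a lower bound with exponent $d-\frac12$ for $d\ge2$. Both algorithms are online. The exponent $d-\frac12$ is also that of Tusn\'ady's problem \cite{Nik,Wei,Wen,Lei}. These bounds, like those of kernel thinning \cite{DM} and subgaussian transference \cite{BJ,EJJ}, do not go below the mass of one particle. Higher orders for mixed smoothness are known in numerical integration when one may choose the nodes \cite{Dick} or the weights \cite{NSU}. PA may choose neither.

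We show that PA nevertheless attains every order, and we determine the best possible rate. The two species need not have the same law. As in SPADE we cluster and then match, but the objects matched are whole sign patterns:
\[
\boxed{\text{Particles}}\longrightarrow\boxed{\text{Blocks}}\xrightarrow{\text{rounded moments}}\boxed{\text{Matched patterns}}\xrightarrow{\text{difference}}\boxed{\text{Annihilation}}
\]
The observed pattern is paired with an almost opposite pattern that has almost the same moments. The particles on which the two differ are deleted.

Subtracting two patterns with equal rounded sums is the partial coloring method of Beck \cite{Beck} and Spencer \cite{Spe}, who used Kleitman's diameter theorem \cite{Kle}. In PA one of the two patterns is prescribed. We therefore use a measure-preserving matching and combine it with dithered rounding \cite{Sch}. The errors are then subgaussian on a scale far below one particle, which is what yields the exact logarithms. The lower bound combines the same matching with a Riesz product over the particles.

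Section~\ref{sec:notation} fixes notation and Section~\ref{sec:result} states the theorems. Section~\ref{sec:cluster} constructs the blocks. Section~\ref{sec:match} constructs the matching and proves the upper bounds. Section~\ref{sec:lower} proves optimality, and Section~\ref{sec:end} lists what remains open.

\section{Notations and definitions}\label{sec:notation}

We list the particles as $z_1,\dots,z_n\in\Q$ with signs $w_i\in\{\pm1\}$, and assume $n\ge3$. We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $f(Z)=(f(z_i))_{i\le n}$. The Euclidean norm is $|\cdot|$, except that $|\bj|=j_1+\dots+j_d$ for multi-indices. Unless stated otherwise, $C$ denotes constants depending only on $d$ and on the integer order $r\ge1$.

\begin{definition}
An {\bf annihilation} is a set $S\subset[n]$ with $\sum_{i\in S}w_i=0$. Its sign vector is $\chi=(w_i1_S(i))_{i\le n}$, so that $N_A=|S|/2$ and $\err(f)=\langle\chi,f(Z)\rangle/N$.
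\end{definition}

\begin{definition}
In the {\bf independent sign model} the positions are arbitrary and fixed, and the signs are independent with arbitrary probabilities $\eta_i=\Pr(w_i=1)$. The {\bf overlap} is
\[
A=\sum_{i=1}^n\eta_i\wedge(1-\eta_i).
\]
\end{definition}

Independent signed particles $(z_i,w_i)$ fit this model after conditioning on the positions.

The {\bf variation} $V^{HK}(f)$ is the sum of the Vitali variations of $f$ on the faces of $\Q$ of positive dimension that contain $(1,\dots,1)$. For $1\le p<\infty$ put $p'=p/(p-1)$. The {\bf mixed norm} of order $r$ is
\[
\|f\|_{r,p}=\sum_{\alpha\in\{0,\dots,r\}^d}\|\partial^\alpha f\|_{L^p(\Q)},
\]
defined when these derivatives are continuous. The norm $\|f\|_{1,1}$ is equivalent to $V^{HK}(f)+|f(1,\dots,1)|$, so $\|f\|_{r,1}$ is the Hardy--Krause norm of order $r$.

Let $\U=[0,2]^d$. For $u\in\U$ define $k_{r,u}\in\R^n$ and the {\bf discrepancy function} of order $r$ by
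\[
k_{r,u}(i)=\prod_{l=1}^d(u_l-z_{i,l})^{r-1}\,1\{z_{i,l}\le u_l\},\qquad D_r(u)=\langle\chi,k_{r,u}\rangle,
\]
with $0^0=1$.

The {\bf subgaussian norm} $\sg{\xi}$ of a random variable is the least $\sigma$ such that $\E e^{t\xi}\le e^{t^2\sigma^2/2}$ for all real $t$. It satisfies the triangle inequality. If $\sg\xi\le\sigma$, then
\begin{equation}\label{eq:sg}
\E\xi=0,\quad \E\xi^2\le\sigma^2,\quad\Pr(|\xi|>t\sigma)\le2e^{-t^2/2},\quad\E e^{\xi^2/(4\sigma^2)}\le\sqrt2 .
\end{equation}
We use the inequalities of Hoeffding and Bernstein and the bounded differences inequality as in \cite{BLM}.

\section{Statement of main theorems}\label{sec:result}

The parameter $\delta\in(0,1)$ sets the permitted shortfall $\delta n$ in $N_A$. We assume $\delta^2n\ge4\log(n+1)$ and put
\[
R_r=\delta^{1-2r}\,n^{1-r}(\log n)^{r(d-1)}.
\]

\begin{theorem}[Deterministic bounds of every order]\label{thm:det}
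Let $\varepsilon\in(0,1)$. There is a deterministic annihilation rule, using only the particles, $\delta$ and $\varepsilon$, with the following properties.

(i) For every input, all $r\ge1$, all $1\le p<\infty$ and all $f$,
\begin{equation}\label{eq:main}
|\err(f)|\le C\,\frac{R_r}{N}\sqrt{(p'\wedge\log n)+\log(1/\varepsilon)}\;\|f\|_{r,p}.
\end{equation}
For $r=p=1$ the norm may be replaced by $V^{HK}(f)$, with no continuity assumed. In addition, with an absolute constant $C_0$,
\begin{equation}\label{eq:highd}
|\err(f)|\le \frac{C_0}N\sqrt{n(d+\log(1/\varepsilon))}\;V^{HK}(f).
\end{equation}

(ii) In the independent sign model, $N_A\ge A-\delta n$ with probability at least $1-\varepsilon-3e^{-\delta^2n/4}$.
\end{theorem}

For fixed $d,\delta,\varepsilon$ and $N\asymp n$, the rate $N^{-1/2}$ of \eqref{eq:spade} becomes
\[
N^{-r}(\log N)^{r(d-1)+1/2}\quad(p=1),\qquad N^{-r}(\log N)^{r(d-1)}\quad(1<p<\infty).
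\]
For $r\ge2$ this also improves the bounds of \cite{SV,Lei} by a power of $N$, although our rule is offline. The power of $N$ does not depend on $d$.

Two independent samples of prescribed sizes $P$ and $M$ are covered as well. They arise from independent signed particles with $\Pr(w_i=1)=P/n$ by conditioning on an event of probability at least $1/(n+1)$. One may then take $\varepsilon=n^{-2}$, which costs only a constant factor when $p=1$.

Two remarks on \eqref{eq:spade} are needed for a fair comparison. First, its proof uses additivity of $V^{HK}$ over a partition, which fails for $d\ge2$, and the bound as stated fails too. Cut the square into $K\ge2$ horizontal strips. In each, put a positive particle with first coordinate $3/4$ and a negative one with first coordinate $1/4$. The hypotheses of \cite[Theorem 1]{SX} hold with $N=2K$ and $\vartheta=\gamma=1/2$. Yet the first coordinate function has variation $1$ and error $1/4$ for every $K$.

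Second, no rule can avoid a dependence on $d$. If $d=n$ and $z_i$ is the $i$-th unit vector, some box $[0,u]$ contains exactly the positive particles. Its indicator has variation at most $1$ and error $N_A/N$.

\begin{theorem}[Optimality]\label{thm:lower}
(i) Fix $d\ge2$, $r\ge1$, $1\le p<\infty$ and $a,\varepsilon\in(0,1)$. Put $\iota_1=\frac12$, and $\iota_p=0$ for $p>1$. Let the positions be uniform and the signs fair, all independent. There is $c>0$ such that for large $n$, with probability at least $1-\varepsilon$, some smooth $f\neq0$ satisfies
\[
\err(f)\ge \frac cN\,n^{1-r}(\log n)^{r(d-1)+\iota_p}\,\|f\|_{r,p}
\]
for every annihilation with $2N_A\ge an$.

(ii) Let the pairs $(z_i,w_i)$ be independent with any fixed common law, and fix $\delta>0$. There is a smooth $f$, independent of $n$, such that with probability tending to one every annihilation satisfies $N\err(f)\ge N_A-A-\delta n$.
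\end{theorem}

Thus the dependence on $n$ in \eqref{eq:main} is exact for all $d\ge2$, $r$ and $p$. Moreover, no rule with error $o(n/N)$ on smooth functions removes more than $A+o(n)$ pairs. For $r=p=1$ and $a$ close to $1$, the lower bound in (i) is due to Lei \cite{Lei}.

When the $\eta_i$ are known, randomization improves the bounds for each fixed $f$.

\begin{theorem}[Stochastic bounds without bias]\label{thm:rand}
Assume the independent sign model, and let $\mathcal F$ be a linear space of bounded functions of dimension $m_0\ge1$. There is a randomized rule, using the $\eta_i$, such that $N_A\ge A-\delta n$ with probability at least $1-3e^{-\delta^2n/4}$. For every $f$ it has $\E\,\err(f)=0$, and for all $r\ge1$,
\begin{align}
\sg{\err(f)}&\le C\,\frac{R_r}{N}\min\Big\{\|f\|_{r,1},\ \frac{(\log n)^{d-1}}{\delta\sqrt n}\|f\|_{r,2}\Big\},\label{eq:rand}\\
\sg{\err(f)}&\le\frac{\sqrt n}N\inf_{g\in\mathcal F}\Big(\sup|f-g|+27e^{-\delta^2n/(8m_0)}\sup|g|\Big).\label{eq:free}
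\end{align}
\end{theorem}

Here the probability is over both the signs and the rule, whereas the stochastic bounds of \cite{SX} condition on the signs. For $N\asymp n$, the second bound in \eqref{eq:rand} has order $N^{-r-1/2}$ up to logarithms. The bound \eqref{eq:free} does not involve $d$. It conserves any fixed list of observables, such as momentum and energy, up to exponentially small errors.

The rule of Theorem~\ref{thm:det} is an exhaustive search. Arbitrarily high order is also possible in polynomial time.

\begin{theorem}[Polynomial time]\label{thm:poly}
Fix $d$, $r$ and $\delta$, and let $n$ be large. A deterministic algorithm, polynomial in the size of its rational input, returns for every input an annihilation with
\[
|\err(f)|\le\frac{C_\delta\,(\log n)^{d+r(d+1)}}{N\,n^{(r-1)/d}}\,\|f\|_{r,1}.
\]
In the independent sign model, $N_A\ge A-\delta n$ with probability at least $1-3e^{-\delta^2n/16}$. The algorithm does not use the $\eta_i$. The constant $C_\delta$ and the exponent of the running time depend on $d,r,\delta$.
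\end{theorem}

\section{Clustering and discrepancy theory}\label{sec:cluster}

SPADE uses one partition. We use overlapping clusters of all shapes, built from the positions only. The construction is a range tree \cite{Ben}, modified so that both the population and the width of a cluster decrease geometrically.

\subsection{Setting of hierarchical clustering}

For each $l$, order $[n]$ by the $l$-th coordinate, breaking ties by index.

\begin{lemma}[Blocks]\label{lem:blocks}
Let $j_*=\lceil\log_2n\rceil+2$. There is a family of nonempty subsets of $[n]$, called blocks, each labelled by a shape $\bj\in\{1,\dots,j_*\}^d$, with the following properties.

(a) There are at most $2^{|\bj|}$ blocks of shape $\bj$. They are disjoint, and each has at most $12^d2^{-|\bj|}n$ elements.

(b) A block is an intersection of $d$ intervals, one in each coordinate order. On it the $l$-th coordinate varies by at most $4\cdot2^{-j_l}$.

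(c) For $u\in\U$, the set $\{i:z_i\le u\}$ is a disjoint union of blocks, at most one of each shape, said to be selected by $u$. On a selected block, $0\le u_l-z_{i,l}\le8\cdot2^{-j_l}$ for all $l$.
\end{lemma}

\begin{proof}
We first split a nonempty set $B$ along one coordinate $l$. Let $\mathrm{rk}(i)\in\{0,\dots,|B|-1\}$ be the rank of $i$ in $B$. Put
\[
\tau(i)=\tfrac14\big(z_{i,l}+\mathrm{rk}(i)/|B|\big),
\]
and choose $L$ with $4|B|\le2^L<8|B|$. For $1\le j\le L$, the children of $B$ at depth $j$ are the nonempty preimages under $\tau$ of the intervals $[a2^{-j},(a+1)2^{-j})$, $0\le a<2^j$. A child is an interval of $B$ on which the coordinate varies by at most $4\cdot2^{-j}$. Consecutive values of $\tau$ differ by at least $1/(4|B|)$, so a child has at most $4|B|2^{-j}+1\le12|B|2^{-j}$ elements.

Given $u_l\in[0,2]$, let $F$ be the fraction of $i\in B$ with $z_{i,l}\le u_l$. Round $(u_l+F)/4$ down to a multiple $t<1$ of $2^{-L}$. If $z_{i,l}>u_l$, then $\tau(i)>t$. If $z_{i,l}\le u_l$, then $\mathrm{rk}(i)/|B|\le F-1/|B|$, and hence
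\[
\tau(i)<t-(u_l-z_{i,l})/4 .
\]
The binary expansion of $t$ divides $[0,t)$ into dyadic intervals, at most one of each depth $j\le L$. The interval of depth $j$ lies within $2\cdot2^{-j}$ of $t$. So $\{i\in B:z_{i,l}\le u_l\}$ is a disjoint union of children of distinct depths, and $u_l-z_{i,l}\le8\cdot2^{-j}$ on the child of depth $j$.

Now split $[n]$ along the first coordinate, every child along the second, and so on. The blocks are the sets obtained after $d$ steps, and the shape records the $d$ depths. Properties (a)--(c) follow by iteration.
\end{proof}

We call $|\bj|$ the level of a block. There are at most $j^{d-1}$ shapes of level $j$. Let $W_{r,j}\subset\R^n$ be spanned by the vectors $(z_i^\alpha1_B(i))_{i\le n}$, where $B$ has level $j$ and $\alpha\in\{0,\dots,r-1\}^d$. Then
\[
\dim W_{r,j}\le m_{r,j}:=r^dj^{d-1}2^j .
\]

\begin{lemma}[Decomposition by levels]\label{lem:levels}
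We can write $k_{r,u}=\sum_{j=1}^{dj_*}k^{(j)}_{r,u}$ with $k^{(j)}_{r,u}\in W_{r,j}$ and
\[
|k^{(j)}_{r,u}|\le C\sqrt n\,j^{\frac{d-1}2}2^{-j(r-\frac12)},\qquad
\Big|\int_\U k^{(j)}_{r,u}\varphi(u)\D u\Big|\le C\sqrt n\,j^{d-1}2^{-jr}\|\varphi\|_{L^2(\U)}.
\]
\end{lemma}

\begin{proof}
Restrict $k_{r,u}$ to the selected blocks of level $j$. By Lemma~\ref{lem:blocks}, the result has at most $Cj^{d-1}2^{-j}n$ nonzero entries, each at most $C2^{-j(r-1)}$. This gives the first bound, and also $\sum_i|k^{(j)}_{r,u}(i)|\le Cnj^{d-1}2^{-jr}$. For fixed $i$, property (c) shows that the $i$-th entry vanishes outside a set of $u$ of volume $Cj^{d-1}2^{-j}$. Hence $\int|k^{(j)}_{r,u}(i)|\D u\le Cj^{d-1}2^{-jr}$. The Schur test gives the second bound.
\end{proof}

\subsection{Koksma--Hlawka inequalities of higher order}

The following representations are classical. We include a proof for the form needed here.

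\begin{proposition}\label{prop:KH}
(a) If $\|f\|_{r,p}$ is defined, then $f(Z)=\int_\U k_{r,u}\varphi(u)\D u$ with $\|\varphi\|_{L^p(\U)}\le C\|f\|_{r,p}$.

(b) If $V^{HK}(f)<\infty$, then $f(Z)$ is a constant vector plus a finite sum $\sum_uc_uk_{1,u}$ with $\sum_u|c_u|\le V^{HK}(f)$.

Consequently every annihilation satisfies
\begin{equation}\label{eq:KH}
N|\err(f)|\le C\|D_r\|_{L^{p'}(\U)}\|f\|_{r,p},\qquad N|\err(f)|\le\sup_\U|D_1|\cdot V^{HK}(f).
\end{equation}
\end{proposition}

\begin{proof}
(a) In one variable, Taylor's formula reads
\[
f(x)=\sum_{a<r}f^{(a)}(1)\frac{(x-1)^a}{a!}+\frac{(-1)^r}{(r-1)!}\int_x^1(u-x)^{r-1}f^{(r)}(u)\D u .
\]
Here $f^{(a)}(1)=\int_0^1(f^{(a)}(t)+tf^{(a+1)}(t))\D t$. Also $(x-1)^a=\int_1^2(u-x)^{r-1}q_a(u)\D u$ for some polynomial $q_a$, because the first $r$ moments of $q_a$ can be prescribed. So we may take $\varphi=\sum_{a\le r}T_af^{(a)}$, where each $T_a$ is an integral operator with bounded kernel plus a multiple of extension by zero. These operators are bounded from $L^p[0,1]$ to $L^p[0,2]$, uniformly in $p$. Apply this identity in each variable.

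(b) Take the grid generated by $0$, $1$ and the coordinates of the particles. In one variable, $f(x)=f(1)-\sum_{x\le u<1}\Delta f(u)$ on the grid, where $\Delta$ is the forward difference. Apply this in each variable. Apart from the constant term, the coefficients are, up to sign, the mixed differences of $f$ on the faces containing $(1,\dots,1)$. Their absolute sum is at most $V^{HK}(f)$.

Finally, \eqref{eq:KH} follows from H\"older's inequality and $\sum_i\chi_i=0$.
\end{proof}

\section{Matching and concentration inequalities}\label{sec:match}

\subsection{Matching of sign patterns}

We begin with a matching version of the diameter argument of \cite{Kle,Spe}.

\begin{lemma}[Almost opposite partners]\label{lem:match}
Let $\Omega\subset\{\pm1\}^\ell$ be divided into at most $K$ classes, and let $s>0$. There is an involution $\pi$ of $\{\pm1\}^\ell$ that preserves each class and fixes every point outside $\Omega$, such that for uniform $\epsilon$,
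\[
\Pr\{\epsilon\in\Omega,\ \epsilon\text{ and }\pi(\epsilon)\text{ agree in more than }s\text{ places}\}\le Ke^{-s^2/(2\ell)}.
\]
\end{lemma}

\begin{proof}
We may assume $s<\ell$. Take a maximal family of disjoint pairs, each consisting of two points of one class that agree in at most $s$ places. Let $\pi$ swap each pair and fix all other points.

Let $B$ be the set of unpaired points in one class, and suppose it is nonempty. By maximality, any two points of $B$ agree in more than $s$ places. So the Hamming distance $g$ to $B$ vanishes on $B$ and exceeds $s$ on $-B$. Either $g\le\E g-s/2$ on $B$, or $g\ge\E g+s/2$ on $-B$. In both cases the bounded differences inequality gives $\Pr(B)=\Pr(-B)\le e^{-s^2/(2\ell)}$. Sum over the classes.
\end{proof}

The next proposition is the core of the paper. It shrinks the error by a factor $\theta$ on a subspace, at a cost that is only logarithmic in $1/\theta$.

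\begin{proposition}[Annihilation with prescribed precision]\label{prop:master}
Assume the independent sign model and put $h=\delta^2n/4\ge\log(n+1)$. Let $W_t\subset\R^n$ be finitely many subspaces, chosen independently of the signs, and let $\theta_t\in(0,1]$ satisfy
\begin{equation}\label{eq:budget}
\sum_t\dim W_t\cdot\log(27/\theta_t)\le h.
\end{equation}
Then there is a randomized annihilation such that

(a) $N_A\ge A-\delta n$ with probability at least $1-3e^{-h}$;

(b) $\sg{\langle\chi,v\rangle}\le|v|$ for all $v\in\R^n$;

(c) for $v\in W_t$ we have $\sg{\langle\chi,v\rangle}\le\theta_t|v|$, and always $|\langle\chi,v\rangle|\le\sqrt n\,\theta_t|v|$.
\end{proposition}

\begin{proof}
{\bf Fair signs.} Independently for each $i$, put $i$ in a set $I$ with probability $\eta_i\wedge(1-\eta_i)$ divided by the probability of the observed value of $w_i$. Then $\Pr(i\in I,\,w_i=\pm1)=\eta_i\wedge(1-\eta_i)$ for both signs. So $\E|I|=2A$, and Hoeffding's inequality gives $|I|\ge2A-\sqrt{nh/2}$ outside an event of probability $e^{-h}$. Given $I$, the pattern $\epsilon=(w_i)_{i\in I}$ is uniform. We condition on $I$ from now on, and take $S=\varnothing$ if $I$ is empty.

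{\bf Clustering.} Restrict the spaces $W_t$ to the coordinates in $I$, and orthonormalize them in order of increasing $\theta_t$. This gives orthonormal vectors $e_1,\dots,e_m\in\R^I$. Give each $e_k$ the step $\vartheta_k=\theta_t$ of the space that produced it. The restriction of $W_t$ lies in the span of those $e_k$ with $\vartheta_k\le\theta_t$, and $\prod_k(27/\vartheta_k)\le e^h$. Put
\[
T=h+m(\tfrac12+\log2),\qquad\Omega=\Big\{\epsilon:\sum_k|\langle\epsilon,e_k\rangle|\le T\Big\}.
\]
Summing over all $2^m$ choices of signs,
\[
\E\exp\sum_k|\langle\epsilon,e_k\rangle|\le\sum_{\pm}\E\exp\Big\langle\epsilon,\sum_k\pm e_k\Big\rangle\le2^me^{m/2}.
\]
Hence $\Pr(\epsilon\notin\Omega)\le e^{-h}$.

Draw independent uniform $\xi_1,\dots,\xi_m\in[0,1)$. Classify the points of $\Omega$ by $\sum_i\epsilon_i$ and by the integers
\[
q_k(\epsilon)=\big\lfloor\langle\epsilon,e_k\rangle/\vartheta_k+\xi_k\big\rfloor .
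\]
On $\Omega$ we have $\sum_k\vartheta_k|q_k|\le T+m$. Since $\sum_{q\in\mathbb Z}e^{-\vartheta|q|}\le3/\vartheta$ for $0<\vartheta\le1$, the number of classes is at most
\[
(n+1)\,e^{T+m}\prod_k\frac3{\vartheta_k}=(n+1)\,e^h\prod_k\frac{6e^{3/2}}{\vartheta_k}\le e^{3h}.
\]

{\bf Matching.} Apply Lemma~\ref{lem:match} with $s=\sqrt{8nh}$, choosing $\pi$ from the classification by a fixed rule. Put $\epsilon'=\pi(\epsilon)$ and $S=\{i\in I:\epsilon_i\ne\epsilon_i'\}$. Then $\chi=(\epsilon-\epsilon')/2$ on $I$. Its entries sum to zero, so $S$ is an annihilation. The exceptional event in the lemma has probability at most $e^{3h-4h}$. Outside the three exceptional events,
\[
|S|\ge2A-\sqrt{nh/2}-\sqrt{8nh}\ge2A-2\delta n .
\]
This proves (a).

{\bf Errors.} For each value of $\xi$ the map $\pi$ is a bijection. Therefore $(\epsilon',\xi)$ has the same law as $(\epsilon,\xi)$. In particular $\epsilon'$ is uniform, and (b) follows from the triangle inequality.

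Let $\zeta_k$ be the fractional part of $\langle\epsilon,e_k\rangle/\vartheta_k+\xi_k$, minus $\frac12$. Define $\zeta'_k$ in the same way from $\epsilon'$. The vector $\zeta$ is uniform on $[-\frac12,\frac12)^m$, and hence so is $\zeta'$. We always have $q_k(\epsilon)=q_k(\epsilon')$, so $\langle\chi,e_k\rangle=\vartheta_k(\zeta_k-\zeta_k')/2$. For $v\in W_t$ this gives
\[
\langle\chi,v\rangle=\frac12\sum_{k:\,\vartheta_k\le\theta_t}\vartheta_k\langle v|_I,e_k\rangle(\zeta_k-\zeta_k').
\]
Hoeffding's lemma, applied to the sums with $\zeta$ and $\zeta'$ separately, gives the first bound in (c). The Cauchy--Schwarz inequality gives the second. The bounds on the moment generating functions are uniform in $I$, so they persist after averaging over $I$.
\end{proof}

\subsection{Stochastic and deterministic bounds}

We spend the budget \eqref{eq:budget} on the coarse levels, with geometrically increasing precision. Such allocations are customary in entropy estimates for mixed smoothness \cite{Bel}.

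\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $h=\delta^2n/4$. For each $r$, let $J_r$ be the largest integer $J\ge0$ with
\[
\sum_{j=1}^Jm_{r,j}\log\big(27\cdot2^{(r+1)(J-j)}\big)\le2^{-r-1}h .
\]
For $J\ge1$ the left side lies between $2^J$ and $C2^JJ^{d-1}$. So $J_r\le\log_2n$, and $J_r=0$ for large $r$. By maximality,
\begin{equation}\label{eq:J}
2^{-J_r}\le C(\log n)^{d-1}/(\delta^2n).
\end{equation}
Put $\theta_{r,j}=2^{-(r+1)(J_r-j)}\wedge1$. Apply Proposition~\ref{prop:master} to all $W_{r,j}$ with $r\ge1$ and $1\le j\le J_r$, with precisions $\theta_{r,j}$. These use at most half of the budget. Add the space $\{g(Z):g\in\mathcal F\}$ with precision $27e^{-h/(2m_0)}$ if this number is at most $1$. It uses at most the other half.

Part (a) of the proposition bounds $N_A$, and part (b) gives $\E\,\err(f)=0$. Writing $f=(f-g)+g$ and using (b) and (c) gives \eqref{eq:free}.

By Lemma~\ref{lem:levels} and \eqref{eq:J}, for every $u\in\U$,
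\begin{equation}\label{eq:point}
\begin{split}
\sg{D_r(u)}&\le C\sqrt n\,(\log n)^{\frac{d-1}2}\sum_{j\ge1}\theta_{r,j}2^{-j(r-\frac12)}\\
&\le C\sqrt n\,(\log n)^{\frac{d-1}2}2^{-J_r(r-\frac12)}\le CR_r .
\end{split}
\end{equation}
In the same way,
\[
\Big\|\int_\U D_r\varphi\Big\|_{\mathrm{sg}}\le C\sqrt n\,(\log n)^{d-1}2^{-rJ_r}\|\varphi\|_{L^2}\le CR_r\frac{(\log n)^{d-1}}{\delta\sqrt n}\|\varphi\|_{L^2}.
\]
These two estimates and Proposition~\ref{prop:KH}(a) give \eqref{eq:rand}.
\end{proof}

The deterministic rule takes the largest set that meets given balance constraints. This is the principle of cardinality matching in statistics \cite{ZPR}. The randomized rule serves only to show that a large such set exists, so the $\eta_i$ need not be known.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\sigma_r=CR_r$ be the right side of \eqref{eq:point}. The $l$-th coordinates of the particles cut $[0,2]$ into at most $n+1$ left-closed intervals. On each product of such intervals, $D_r$ is a polynomial of degree less than $r$ in each variable. Choose an equally spaced interior grid of $r^d$ points in each product, and let $\U_r$ be the union of these grids. By Lagrange interpolation,
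\[
\sup_\U|D_r|\le C\max_{\U_r}|D_r|,\qquad|\U_r|\le r^d(n+1)^d.
\]
Let $\lambda_r$ be the average of the uniform probability measures on $\U$ and on $\U_r$. Call an annihilation admissible if
\begin{equation}\label{eq:adm}
\sum_{r\ge1}2^{-r}\int\exp\Big(\frac{D_r^2}{4\sigma_r^2}\Big)\D\lambda_r\le\frac3\varepsilon,\qquad\sup_\U|D_1|\le C_0\sqrt{n(d+\log(1/\varepsilon))}.
\end{equation}
The empty set is admissible. The rule returns an admissible set of maximal size, with ties broken lexicographically.

(i) The first condition gives $\max_{\U_r}D_r^2\le4\sigma_r^2\log(2^{r+3}|\U_r|/\varepsilon)$. Hence
\[
\sup_\U|D_r|\le CR_r\sqrt{\log n+\log(1/\varepsilon)}.
\]
Next put $Y=\big(D_r^2/(4\sigma_r^2)-\log(2^{r+3}/\varepsilon)\big)_+$. The mean of $e^Y$ over $\U$ is at most $2$. Since $Y^q\le q^qe^Y$, we get
\[
\|D_r\|_{L^q(\U)}\le CR_r\sqrt{q+\log(1/\varepsilon)}\qquad(1\le q<\infty).
\]
Now \eqref{eq:KH} gives \eqref{eq:main} and its version for $V^{HK}$. With the second condition in \eqref{eq:adm}, it gives \eqref{eq:highd}.

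(ii) Consider the annihilation of Theorem~\ref{thm:rand}, with $\mathcal F$ the constants. By \eqref{eq:sg}, \eqref{eq:point} and Markov's inequality, it violates the first condition with probability at most $\sqrt2\,\varepsilon/3<\varepsilon/2$.

For the second condition we use the chaining bound for VC classes \cite[Theorems 8.1.6 and 8.3.18]{Ver}. It says that if $\sg{\langle\chi,v\rangle}\le|v|$ for all $v$, and $\mathcal V\subset\{0,1\}^n$ has VC dimension at most $d$, then
\[
\max_{v\in\mathcal V}|\langle\chi,v\rangle|\le C_0\sqrt{n(d+\log(1/\varepsilon))}
\]
with probability at least $1-\varepsilon/2$. The boxes $[0,u]$ have VC dimension $d$, so this applies to the vectors $k_{1,u}$.

Thus, with probability at least $1-\varepsilon-3e^{-\delta^2n/4}$, some admissible annihilation has $N_A\ge A-\delta n$. The rule removes at least as many pairs.
\end{proof}

\subsection{Annihilation in polynomial time}

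Polynomially small moments can already be achieved within groups of $O(\log n)$ particles, whose subsets can be enumerated. A linear program coordinates the groups, and we round its solution by the method of Beck and Fiala \cite{BF}.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
In this proof constants may also depend on $\delta$, and $\alpha$ ranges over $\{0,\dots,r-1\}^d$. Let $L=\lceil C_1\log n\rceil$, with $C_1$ chosen below. There are at most $b(j)=j^d2^j$ blocks of level at most $j$. Let $j_0$ and $j_1$ be maximal with $(3b(j_0))^d\le n/L$ and $b(j_1)\le n/L$. Then
\[
2^{-j_0}\le Cn^{-1/d}(\log n)^{d+1},\qquad n2^{-j_1}\le C(\log n)^{d+1}.
\]
By Lemma~\ref{lem:blocks}(b), the blocks of level at most $j_0$ generate a partition of $[n]$ into at most $(3b(j_0))^d$ parts. Refine it into at most $2n/L$ groups of size at most $L$.

Call a subset $T$ of a group good if $|\sum_{i\in T}w_iz_i^\alpha|\le n^{-r}$ for all $\alpha$. Taking $\alpha=0$ shows that a good set is an annihilation. All good sets can be listed in polynomial time. For a block $B$ of shape $\bj$, fix $i_B\in B$ and put
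\[
g_{B,\alpha}(i)=1_B(i)\prod_l\big(2^{j_l-2}(z_{i,l}-z_{i_B,l})\big)^{\alpha_l}\in[-1,1].
\]

{\bf The linear program.} Take a variable $y_{G,T}\ge0$ for each group $G$ and each good $T\subset G$, with $\sum_Ty_{G,T}=1$ for every $G$. Maximize $\sum y_{G,T}|T|$ subject to
\[
\Big|\sum_{G,T}y_{G,T}\sum_{i\in T}w_ig_{B,\alpha}(i)\Big|\le1\quad\text{for all $\alpha$ and all $B$ of level at most }j_1 .
\]
The empty sets give a feasible point. Regard these linear forms and the objective as the rows of a matrix. Every column has $\ell^1$ norm at most $\Lambda=L(1+r^dj_*^d)\le C(\log n)^{d+1}$.

{\bf Rounding.} Start from an optimal solution, and suppose $m\ge1$ variables lie in $(0,1)$. They belong to at most $m/2$ groups. Fewer than $m/2$ rows have $\ell^1$ norm above $2\Lambda$ on these variables. So we can move the $m$ variables along a line, preserving the group sums and those rows, until one reaches $0$ or $1$. Repeat until all variables are integral. A row stays constant until its norm on the fractional variables is at most $2\Lambda$, so it changes by at most $2\Lambda$ in total. The result chooses one good set in each group. Let $S$ be their union.

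{\bf Error.} We have $|\langle\chi,g_{B,\alpha}\rangle|\le C(\log n)^{d+1}$ for every block. Up to level $j_1$ this follows from the rounding, and above level $j_1$ from the size of the block.

Fix $u$. The selected blocks of level at most $j_0$ form a union of groups, and each of these groups contributes at most $Cn^{-r}$ to $|D_r(u)|$. There are at most $j_*^d$ other selected blocks. On each, $k_{r,u}$ is a combination of the $g_{B,\alpha}$ with coefficients at most $C2^{-j_0(r-1)}$, by Lemma~\ref{lem:blocks}(c). Hence
\[
|D_r(u)|\le Cn^{1-r}+C(\log n)^{2d+1}2^{-j_0(r-1)}\le Cn^{-(r-1)/d}(\log n)^{d+r(d+1)},
\]
and \eqref{eq:KH} gives the error bound.

{\bf Number of pairs.} Let $W$ be spanned by the vectors $(z_i^\alpha1_G(i))_i$ and by the $g_{B,\alpha}$ of level at most $j_1$. Its dimension is at most $3r^dn/L$. For $C_1$ large, Proposition~\ref{prop:master} applies to $W$ with $\theta=n^{-r-1}$ and with $\delta/2$ in place of $\delta$. The spanning vectors have norm at most $\sqrt n$. By part (c), the resulting annihilation therefore meets every group in a good set and is feasible for the linear program. So the optimal value is at least $2A-\delta n$ with probability at least $1-3e^{-\delta^2n/16}$. Rounding loses at most $2\Lambda\le\delta n$, which leaves $|S|\ge2A-2\delta n$.
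\end{proof}

\section{Optimality of the bounds}\label{sec:lower}

We construct a test function of small norm with $f(z_i)\approx w_i$, so that almost every deleted particle adds to the error. Riesz products entered discrepancy theory through Hal\'asz \cite{Hal}. Ours has one factor for each particle. High moments of dyadic overlaps, as in Lemma~\ref{lem:mom}, also drive the lower bound of \cite{Lei}, which draws on recent work on the small ball problem \cite{BNU}. The exponent $r(d-1)+\frac12$ is also that of the entropy numbers found in \cite{MT}. We do not use these results.

\subsection{A concentrated kernel}

Let $d\ge2$. We work on the torus, represented by $[-\frac12,\frac12)^d$, and restrict periodic functions to $\Q$. Fix a smooth $\psi$ supported in $(-\frac14,\frac14)$ with $\psi(0)=1$ and $\int\psi=0$. For $J\ge1$, let $\Theta\asymp J^{d-1}$ be the number of $\bj\in\mathbb N_0^d$ with $|\bj|=J$, and put $m=2^J\Theta$. Define
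\[
G(x)=\frac1\Theta\sum_{|\bj|=J}\prod_l\psi(2^{j_l}x_l),\qquad H(x)=\frac1\Theta\sum_{|\bj|=J}\prod_l\psi^{(r)}(2^{j_l}x_l),
\]
and $\varrho(x)=\int H(x+y)H(y)\D y$. Note that $G(0)=1$.

\begin{lemma}[Moments]\label{lem:mom}
For every integer $q\ge2$ and each $\phi\in\{G,H,m\varrho\}$,
\[
\int|\phi|^q\le\frac{C^q\,q!}{m\,J^{q-2}}.
\]
\end{lemma}

\begin{proof}
For $0\le\Delta\le J$ put
\[
\omega_\Delta(x)=\frac1\Theta\,\#\big\{\bm i\in\mathbb N_0^d:\ |\bm i|=J-\Delta,\ |x_l|\le2^{-i_l-1}\text{ for all }l\big\}.
\]
For almost every $x$, let $a_l$ be the largest integer with $|x_l|\le2^{-a_l-1}$, and put $t=|\bm a|-J+\Delta$. If $t<0$, then $\omega_\Delta=0$. A given $t\ge0$ occurs on a set of measure at most $C2^{\Delta-t-J}(t+1)^{d-1}\Theta$. On that set
\[
\omega_\Delta\le1\wedge\frac{(t+1)^{d-1}}\Theta\le\frac{C(t+1)}J .
\]
Use the first bound for two factors of $\omega_\Delta^q$ and the second for the rest. This gives
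\[
\int\omega_\Delta^q\le\frac{2^\Delta C^q}{mJ^{q-2}}\sum_{t\ge0}2^{-t}(t+1)^{3d+q}\le\frac{2^\Delta C^qq!}{mJ^{q-2}}.
\]
Since $|G|,|H|\le C\omega_0$, the claim holds for $G$ and $H$.

Expand $\varrho$ over pairs $\bj,\bj'$. Let $\bm i$ be their coordinatewise minimum and write $|\bm i|=J-\Delta$. The pair contributes at most $C\Theta^{-2}2^{-J-\Delta}$, and only where $|x_l|\le2^{-i_l-1}$ for all $l$. Each $\bm i$ comes from at most $(\Delta+1)^{2d}$ pairs. Thus
\[
m|\varrho|\le C\sum_\Delta2^{-\Delta}(\Delta+1)^{2d}\omega_\Delta .
\]
Minkowski's inequality finishes the proof, because $2^{\Delta/q}\le2^{\Delta/2}$.
\end{proof}

\subsection{Fitting random signs}

Write $\|v\|_n=|v|/\sqrt n$ for vectors, and identify a function $g$ with $g(Z)$ inside this norm.

\begin{proposition}\label{prop:fit}
In the setting of Theorem~\ref{thm:lower}(i), fix $\gamma\in(0,1)$. For large $n$, with probability at least $1-C\gamma$, there is a smooth $f$ with
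\[
\|f-w\|_n\le4\gamma,\qquad\|f\|_{r,p}\le C_{\gamma,p}\,n^r(\log n)^{-r(d-1)-\iota_p}.
\]
\end{proposition}

\begin{proof}
Take the least $J$ with $m\ge n/\gamma^4$. Then $m\le Cn/\gamma^4$, $J\asymp\log n$ and $2^J\le C_\gamma n(\log n)^{-(d-1)}$. It suffices to achieve $\|f\|_{r,p}\le C_{\gamma,p}2^{Jr}J^{-\iota_p}$.

Let $\mathcal I$ be the Fourier multiplier equal to $2^{Jr}\prod_l(2\pi\mathrm ik_l)^{-r}$ when no $k_l$ vanishes, and to zero otherwise. Removing the mean and taking a mean-zero antiderivative in one variable are bounded operations on every $L^p$. Hence $\|\mathcal Ig\|_{r,p}\le C2^{Jr}\|g\|_p$. Also $\mathcal IH=G$, because $\int\psi=0$.

{\bf The case $p>1$.} Put $X_i=w_iH(\cdot-z_i)$, $X=\sum_iX_i$ and
\[
f_0=\mathcal IX=\sum_iw_iG(\cdot-z_i).
\]
By Lemma~\ref{lem:mom},
\begin{equation}\label{eq:f0}
\E\|f_0-w\|_n^2=(n-1)\|G\|_2^2\le C\gamma^4 .
\end{equation}
For fixed $x$, the $X_i(x)$ are independent, centered and bounded by $C$, with total variance $n\|H\|_2^2\le C$. Bernstein's inequality gives $\E\|X\|_p\le C_p$. By Markov's inequality, $f=f_0$ has the required properties.

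{\bf The Riesz product.} Now let $p=1$. For a small constant $\beta\le\gamma^2$, to be fixed later, put
\[
\kappa=\beta\sqrt J,\qquad\Pi=\prod_{i=1}^n(1+\kappa X_i),\qquad Y=\Pi-1-\kappa X,
\]
and $f_1=\kappa^{-1}\mathcal I\Pi=f_0+\kappa^{-1}\mathcal IY$. A symmetric variable $\xi$ satisfies $\E|1+\xi|=\E\max\{1,|\xi|\}\le1+\E\xi^4$. Hence $\E|\Pi(x)|\le\exp(n\kappa^4\|H\|_4^4)\le C$, and
\begin{equation}\label{eq:f1}
\E\|f_1\|_{r,1}\le C2^{Jr}/\kappa .
\end{equation}
This gains the factor $\sqrt J$. It remains to control the remainder $\kappa^{-1}\mathcal IY$ at the particles.

{\bf The remainder.} Let $\Gamma_j=\{k\in\mathbb Z^d:2^j\le\prod_l|k_l|<2^{j+1}\}$, so that $|\Gamma_j|\le C2^j(j+1)^{d-1}$. Let $\Psi_j$ be the real trigonometric polynomial whose coefficients are the multiplier of $\mathcal I$ restricted to $\Gamma_j$. Then $|\widehat\Psi_j|\le2^{r(J-j)}$. Since $Y$ is smooth,
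\[
f_1=f_0+\sum_{j\ge0}g_j,\qquad g_j=\kappa^{-1}\Psi_j*Y .
\]

Fix $i$, and let $\Pi'$ and $Y'$ be formed without particle $i$. Then $Y=Y'+\kappa X_i(\Pi'-1)$. Products of the $X_k$ over different index sets are orthogonal. So $\Pi'-1$ and $Y'$ are centered stationary fields, with covariance functions $\Phi_1$ and $\Phi_2$ given by
\[
\Phi_s=\sum_{q\ge s}\binom{n-1}q\kappa^{2q}\varrho^q .
\]
Use $n\le m$, Lemma~\ref{lem:mom} and $\sqrt{(2q)!}\le2^qq!$. For $\beta$ small and $s=1,2$ we get
\[
\|\Phi_s\|_2\le\sum_{q\ge s}\frac{(\beta^2J)^q}{q!}\cdot\frac{C^q\sqrt{(2q)!}}{\sqrt m\,J^{q-1}}\le\frac{C\beta^{2s}J}{\sqrt m}.
\]
Both fields are independent of $(z_i,w_i)$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\E\big(\kappa^{-1}\Psi_j*Y'(z_i)\big)^2=\kappa^{-2}\sum_k|\widehat\Psi_j(k)|^2\,\widehat\Phi_2(k)\le C\beta^24^{r(J-j)}\Big(\frac{|\Gamma_j|}m\Big)^{1/2}.
\]
The other part of $g_j(z_i)$ is $w_i\int F(y)(\Pi'-1)(z_i+y)\D y$, where $F(y)=\Psi_j(-y)H(y)$. By the inequalities of Young and H\"older, its second moment is
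\[
\begin{split}
\iint F(y)F(y')\Phi_1(y-y')\D y\D y'&\le\|F\|_{4/3}^2\|\Phi_1\|_2\\
&\le\|\Psi_j\|_2^2\|H\|_4^2\|\Phi_1\|_2\le C\beta^24^{r(J-j)}\frac{|\Gamma_j|}m .
\end{split}
\]
For $t\ge0$ we have $|\Gamma_{J+t}|\le C2^t(t+1)^{d-1}m$, and $|\Gamma_{J-t}|\le C2^{-t}m$ if $t\le J$. Since $r\ge1$, it follows that
\begin{equation}\label{eq:g}
\sum_{j>J}\E\|g_j\|_n\le C\beta,\qquad\E\|g_{J-t}\|_n\le C\beta2^{rt}\quad(0\le t\le J).
\end{equation}

{\bf Removing the low frequencies.} By \eqref{eq:f0}--\eqref{eq:g} and Markov's inequality, the following bounds hold together with probability at least $1-C\gamma$:
\[
\|f_0-w\|_n\le\gamma,\qquad\sum_{j>J}\|g_j\|_n\le\gamma,\qquad\|f_1\|_{r,1}\le\frac{2^{Jr}}{\gamma\kappa},
\]
\[
\|g_{J-t}\|_n\le\beta2^{(r+1)t}/\gamma\qquad(0\le t\le J).
\]
Fix the positions, and let $\Omega$ be the set of sign patterns for which they hold.

The vector $g_{J-t}(Z)$ lies in a subspace of dimension at most $C2^{-t}m$ that does not depend on the signs. A Euclidean ball of radius $\rho$ in dimension $k$ can be divided into at most $(1+4\rho/b)^k$ sets of diameter at most $b$. So we can divide $\Omega$ into $K$ classes, on each of which every $g_{J-t}$ varies by at most $\gamma2^{-t}$ in $\|\cdot\|_n$, with
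\[
\log K\le Cm\sum_{t\ge0}2^{-t}\log\big(1+4\beta2^{(r+2)t}/\gamma^2\big).
\]
The series tends to zero with $\beta$, by dominated convergence. Fix $\beta$, independently of $n$, so that $\log K\le\gamma^4n/4$.

Apply Lemma~\ref{lem:match} with $s=\gamma^2n$. Outside a further event of probability $e^{-\gamma^4n/4}$, the pattern $w\in\Omega$ has a partner $w'$ in its class with $\|(w+w')/2\|_n\le\gamma$. Let $f_1'$ be built from $w'$ and the same positions, and put $f=(f_1-f_1')/2$. Then $\|f\|_{r,1}\le2^{Jr}/(\gamma\beta\sqrt J)$, and
\[
\|f-w\|_n\le\Big\|\frac{w+w'}2\Big\|_n+\gamma+\gamma+\frac12\sum_{t\ge0}\gamma2^{-t}\le4\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $f$ from Proposition~\ref{prop:fit}, with $\gamma\le\sqrt a/8$ and $C\gamma\le\varepsilon$. If $|S|\ge an$, then
\[
N\err(f)=|S|+\langle\chi,f(Z)-w\rangle\ge|S|-4\gamma\sqrt{n|S|}\ge an/2 .
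\]
Comparing with the bound on $\|f\|_{r,p}$ proves the claim.

(ii) Let $\eta(z)=\Pr(w_1=1\mid z_1=z)$. Choose a smooth $f$ with $0\le f\le1$ and $\E|f(z_1)-1\{\eta(z_1)>\frac12\}|\le\delta/2$. Every annihilation satisfies
\[
N\err(f)\ge N_A-\sum_{i:\,w_i=1}(1-f(z_i))-\sum_{i:\,w_i=-1}f(z_i).
\]
The subtracted terms form a sum of $n$ independent, identically distributed variables, each with mean
\[
\E[\eta(1-f)+(1-\eta)f]\le\E[\eta\wedge(1-\eta)]+\delta/2 .
\]
Apply the law of large numbers to this sum and to $A$.
\end{proof}

\section{Conclusion and discussion}\label{sec:end}

For independent particles, PA can remove the whole overlap of the two species up to $\delta n$ pairs, and asymptotically no more. In fixed dimension $d\ge2$ and for fixed $\delta$, the best error that can be guaranteed on the Hardy--Krause class of order $r$ is
\[
N^{-1}n^{1-r}(\log n)^{r(d-1)+1/2}
\]
up to a constant factor. One rule attains it for all $r$.

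Two limitations remain. First, the optimal rule is an exhaustive search. For $N\asymp n$ the polynomial-time algorithm has order $1+(r-1)/d$, which is below $r$ when $r,d\ge2$, and we make no claim about its practical speed. We do not know whether order $r$ is possible in polynomial time. Second, the error bounds of Theorems~\ref{thm:det} and~\ref{thm:poly} hold for every input, but the bounds on $N_A$ assume conditionally independent signs. Extending them to the correlated particles of a branching simulation is open.

\end{document}
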